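# Forward-Backward Splitting Method with Multiple Inertial Steps for Solving Nonmonotone Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in(A+B)x$ in a real Hilbert space, where $B$ is maximal monotone and $A$ is Lipschitz continuous but need not be monotone. We show that a forward-backward method with finitely many inertial terms converges linearly whenever $A+B+\sigma I$ has a Lipschitz inverse for every $\sigma\ge0$. Its parameters are constant and are computed from bounds on the Lipschitz constants.

For $B=0$ this yields a dichotomy. Take any class of maps on an infinite-dimensional space that is defined by quadratic inequalities in $Ax-Ay$ and $x-y$, including an upper and a positive lower Lipschitz bound. If the class contains both a positive and a negative multiple of the identity, no deterministic method based on evaluations of $A$ makes guaranteed progress. Otherwise our method solves the whole class at a uniform linear rate.

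Suppose next that the increments of $A+B$ obey a positive lower Lipschitz bound and make an angle of at most $\phi\in[\pi/2,\pi)$ with those of $x$. Then the cost is polynomial in the condition number $\kappa$, and we determine the optimal exponent within a factor $\sqrt2$. For fixed $\phi>\pi/2$, stationary methods with boundedly many evaluations per iteration need order $\ln\kappa$ stored vectors, and this order suffices.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is $L$-Lipschitz continuous and $B:H\to2^H$ is maximal monotone. We put $T=A+B$ and consider the problem

$$\text{find }x^*\in H\text{ such that }0\in Tx^*,\tag{1.1}$$

with solution set $\Omega$. Nonlinear equations, variational inequalities, complementarity problems and games all take this form.

The forward-backward method [14] iterates $x_{n+1}=(I+\lambda B)^{-1}(x_n-\lambda Ax_n)$ and converges for cocoercive $A$ and small $\lambda$. Tseng [24] added a correction step which makes monotonicity of $A$ sufficient. Wang, Lei, Long and Chen [25] gave Tseng's method two inertial steps:

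$$\begin{aligned}w_n&=x_n+\alpha_n(x_n-x_{n-1}),\qquad z_n=x_n+\beta_n(x_n-x_{n-1}),\\ y_n&=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n),\\ x_{n+1}&=(1-\theta_n)z_n+\theta_n\big(y_n-\lambda_n(Ay_n-Aw_n)\big).\end{aligned}\tag{1.2}$$

Here the point at which $A$ is evaluated is separated from the point at which the step starts. They proved weak convergence and an $O(1/\sqrt n)$ best residual for monotone $A$, and a linear rate under strong monotonicity. Their paper raises the question of what further inertial steps can achieve.

We show that such steps enlarge the set of solvable problems. Earlier relaxations of monotonicity include weak Minty and cohypomonotonicity conditions [5, 20], which bound the inner product of the increments below by $-\varrho$ times the squared increment of the operator. The widest range we know for methods that only evaluate $A$ is $\varrho L<1$, obtained by Alacaoglu, Kim and Wright [1]. Semimonotone operators are treated through their resolvents in [6]. Many such assumptions are quadratic inequalities for pairs of points, and each of these describes a region of the complex plane [22].

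For linear systems the best convergence factor is determined by the Green function of a region containing the spectrum [19]. This extends locally to smooth games [2]. Chen et al. [3] recently studied linear systems on polar rectangles. We know of no global nonlinear counterpart for general nonmonotone regions. Our results are the following.

- **Convergence without monotonicity** (Theorem 3.1). Suppose that $(T+\sigma I)^{-1}$ is $1/\rho(\sigma)$-Lipschitz for all $\sigma\ge0$, with a known function $\rho$ normalized as in (C2) below. Put $\ell=\int_0^{2L}d\sigma/\rho(\sigma)$. A single-loop method with at most $4.5\ell+9$ inertial terms reaches relative error $\varepsilon$ in $O(e^{10\ell}\ln(1/\varepsilon))$ iterations.

- **An exact solvability criterion** (Theorem 5.1). Let $B=0$ and $\dim H=\infty$. A uniformly bi-Lipschitz class defined by two-point quadratic inequalities is solvable at a uniform rate by a deterministic method if and only if it does not contain multiples of the identity of both signs. If it contains multiples of exactly one sign, the cost per digit is bounded by a fixed polynomial in the Green function cost for linear systems.

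- **Polynomial cost for every angle below $\pi$** (Theorems 4.1 and 5.2). Monotonicity says that increments of $T$ and of $x$ make an angle of at most $\pi/2$. Allow any angle $\phi\in[\pi/2,\pi)$, and assume that $T^{-1}$ is $1/r$-Lipschitz. With $\kappa=L/r$, the optimal exponent of $\kappa$ in the dimension-free cost lies between
$$p_-(\phi)=\frac{\pi}{2(\pi-\phi)}\qquad\text{and}\qquad p_+(\phi)=\frac{\pi}{2\arccos\sqrt{|\cos\phi|}}\le\sqrt2\,p_-(\phi).\tag{1.3}$$
For comparison, the condition $\varrho L<1$ covers this class only when $\kappa|\cos\phi|<1$.

- **Two inertial steps are not enough** (Theorem 5.3). For $\phi>\pi/2$, a stationary method with boundedly many evaluations per iteration needs order $\ln\kappa$ stored vectors merely to converge on this class. In particular, (1.2) with constant parameters and step size fails for large $\kappa$.

Section 2 collects definitions and lemmas. Section 3 introduces the algorithm and proves its linear convergence. Section 4 gives sharper rates under the angle condition. Section 5 contains the lower bounds and the solvability criterion, and Section 6 concludes.

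## 2 Preliminaries

We write $J_{\lambda B}=(I+\lambda B)^{-1}$. For $\lambda>0$ this map is nonexpansive and defined on all of $H$ [17].

**Definition 2.1.** An *increment* of $T$ is a pair $(x,g)=(x'-x'',g'-g'')$ with $g'\in Tx'$ and $g''\in Tx''$.

(i) For $\sigma\ge0$, let $\rho_T(\sigma)$ be the infimum of $\|g+\sigma x\|/\|x\|$ over all increments with $x\ne0$.

(ii) Let $\phi\in[\pi/2,\pi)$ and $c=-\cos\phi\in[0,1)$. We say that $T$ has *angle at most $\phi$* if every increment satisfies

$$\langle g,x\rangle\ge-c\|g\|\|x\|.\tag{2.1}$$

The function $\rho_T$ is $1$-Lipschitz, or identically $+\infty$, and $\rho_T(\sigma)\ge\sigma-L$. In control theory the angle in (ii) is called the singular angle [4].

**Definition 2.2.** Let $\mathcal Q\subset\mathbb R^3$ be any set. The *two-point class* $\mathcal C$ defined by $\mathcal Q$ consists of all $A:H\to H$ whose increments satisfy

$$a_2\|g\|^2+a_1\langle g,x\rangle+a_0\|x\|^2\ge0\qquad\text{for all }(a_2,a_1,a_0)\in\mathcal Q.$$

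Its *region* is

$$K=\{z\in\mathbb C:\ a_2|z|^2+a_1\operatorname{Re}z+a_0\ge0\text{ for all }(a_2,a_1,a_0)\in\mathcal Q\}.$$

The class is *regular* if $K$ is nonempty and bounded and $0\notin K$. In that case we put $L=\max_K|z|$.

Monotonicity, strong monotonicity, Lipschitz continuity, cocoercivity, cohypomonotonicity and their combinations define two-point classes. Regularity means that the inequalities imply an upper and a positive lower Lipschitz bound. For real $t$, we have $tI\in\mathcal C$ exactly when $t\in K$.

**Lemma 2.1.** *If $\rho_T(\sigma)>0$ for all $\sigma\ge0$, then each $R_\sigma=(T+\sigma I)^{-1}$ is a single-valued $1/\rho_T(\sigma)$-Lipschitz map defined on $H$. In particular, $\Omega$ is a single point.*

*Proof.* Only surjectivity of $T+\sigma I$ needs proof, and we use the classical continuation argument. For $\sigma>L$, the inclusion $u\in Tx+\sigma x$ is the fixed-point equation of the contraction $x\mapsto J_{B/\sigma}((u-Ax)/\sigma)$.

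Now suppose that $T+\sigma I$ is onto, $\sigma'\ge0$ and $|\sigma-\sigma'|<\inf\rho_T$. Then $x\mapsto R_\sigma(u+(\sigma-\sigma')x)$ is a contraction, so $T+\sigma'I$ is onto. Since $\inf\rho_T>0$, finitely many such steps reach any $\sigma\ge0$. ∎

**Lemma 2.2.** *Let $(x,g)$ satisfy (2.1).*

*(i) For $\sigma\ge0$, the pair $(x,g+\sigma x)$ satisfies (2.1), and $\|g+\sigma x\|\ge\sin\phi\,\max\{\|g\|,\sigma\|x\|\}$.*

*(ii) If $|\sigma|\|x\|\le\eta\|g\|$ with $0<\eta<1$, then $(x,g+\sigma x)$ satisfies (2.1) with $(c+\eta)/(1-\eta)$ in place of $c$.*

*Proof.* (i) Adding $\sigma x$ increases the component along $x$ and preserves the orthogonal component, so the angle does not increase. The norm bound follows by completing either square in $\|g\|^2-2c\sigma\|g\|\|x\|+\sigma^2\|x\|^2$.

(ii) We have $\langle g+\sigma x,x\rangle\ge-(c+\eta)\|g\|\|x\|$ and $\|g+\sigma x\|\ge(1-\eta)\|g\|$. ∎

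The next lemma belongs to the geometry of scaled relative graphs [22].

**Lemma 2.3.** *Let $\mathcal C$ be a regular two-point class.*

*(i) Each $A\in\mathcal C$ is $L$-Lipschitz and satisfies $\rho_A(\sigma)\ge\operatorname{dist}(-\sigma,K)$.*

*(ii) If $K$ contains real numbers $t_1<t_2$, it contains the circle with diameter $[t_1,t_2]$.*

*(iii) If $K$ contains a real number, it is connected.*

*Proof.* (i) For an increment with $x\ne0$, choose $z$ with $|z|=\|g\|/\|x\|$ and $\operatorname{Re}z=\langle g,x\rangle/\|x\|^2$. Then $z\in K$ and $\|g+\sigma x\|=|z+\sigma|\|x\|$.

(ii) On this circle $|z|^2$ is an affine function of $\operatorname{Re}z$. Each defining expression is therefore affine in $\operatorname{Re}z$, and it is nonnegative at both ends.

(iii) The map $z\mapsto(\operatorname{Re}z,|z|^2)$ takes $K\cap\{\operatorname{Im}z\ge0\}$ homeomorphically onto a convex set. Hence the upper and lower halves of $K$ are connected, and they share a point. ∎

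Let $K\subset\mathbb C$ be compact and connected, with more than one point, and let $D$ be the unbounded component of its complement. There is a conformal map $\Phi:D\to\{|w|>1\}$ with $\Phi(\infty)=\infty$. The *Green function* $G_K=\ln|\Phi|$ tends to zero at $\partial D$. We need four standard facts.

**Lemma 2.4** ([9, 21]).

*(i) For $z\in D$, $G_K(z)\le\ln\big(4\max_{t\in K}|z-t|/\operatorname{diam}K\big)$.*

*(ii) If $\mu$ is the harmonic measure of $D\cup\{\infty\}$ at $z\in D$, then every polynomial $P$ of degree at most $n$ satisfies $\ln|P(z)|\le nG_K(z)+\int\ln|P|\,d\mu$.*

*(iii) (Koebe) If $f$ is univalent on a half-plane $\Pi$, then $f(\Pi)$ contains the open disc with centre $f(w)$ and radius $\frac12|f'(w)|\operatorname{dist}(w,\partial\Pi)$.*

*(iv) (Beurling's estimate [9, Chapter IV]) Let $0<r<L$ and $0<\delta\le\pi/2$. In the domain $\{|z|<r\}\cup\{r\le|z|<L,\ |\arg(-z)|<\delta\}$, the boundary arc on $|z|=L$ has harmonic measure at most $\frac8\pi(r/L)^{\pi/(2\delta)}$ at the origin.*

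## 3 Linear convergence

In this section we work under the following conditions.

**(C1)** $A$ is $L$-Lipschitz continuous with $L>0$, and $B$ is maximal monotone.

**(C2)** A $1$-Lipschitz function $\rho:[0,\infty)\to(0,\infty)$ is given, with $\sigma-L\le\rho(\sigma)\le\rho_T(\sigma)$.

Such a function exists exactly when every $T+\sigma I$, $\sigma\ge0$, has a Lipschitz inverse. We put $\ell=\int_0^{2L}d\sigma/\rho(\sigma)$.

**Algorithm 3.1.** Choose $x_0\in H$, a step size $\lambda>0$, weights $\alpha_1,\dots,\alpha_d>0$ with sum $1$, and factors $\beta_1,\dots,\beta_d\in[0,1)$. Set $v_0^1=\dots=v_0^d=0$.

*Step 1.* Compute
$$z_n=x_n-\sum_{j=1}^d\alpha_jv_n^j,\qquad x_{n+1}=J_{\lambda B}(z_n-\lambda Ax_n).$$

*Step 2.* Update the inertial terms
$$v_{n+1}^j=\beta_j\big(v_n^j+x_{n+1}-x_n\big),\qquad j=1,\dots,d,$$
and repeat with $n+1$ in place of $n$.

**Remark 3.1.** (i) An iteration uses one value of $A$ and one resolvent of $B$. As in (1.2), the step starts away from the evaluation point, but the inertial terms now enter with a negative sign. Several momentum terms with different decay factors were used for minimization in [15].

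(ii) Put $y_n^j=x_n-v_n^j$, $\theta_j=1-\beta_j$ and $\nu_j=\alpha_j/\lambda$. Then $y_0^j=x_0$, and the algorithm reads

$$\sum_{j=1}^d\nu_j(y_n^j-x_{n+1})-Ax_n\in Bx_{n+1},\qquad y_{n+1}^j=y_n^j+\theta_j(x_{n+1}-y_n^j).\tag{3.1}$$

Conversely, any positive numbers $\nu_j$ determine $\lambda=1/\sum_j\nu_j$ and $\alpha_j=\lambda\nu_j$.

The parameters for this section are as follows.

**(C3)** Let $\sigma_0=0$, $\nu_k=\rho(\sigma_{k-1})/4$ and $\sigma_k=\sigma_{k-1}+\nu_k$. Let $d$ be the first index $k\ge1$ with $\rho(\sigma_k)\ge5L$, and put $\theta_k=8^{k-d}$.

With this choice, the algorithm runs the contractions from the proof of Lemma 2.1 simultaneously, each on its own time scale. Gaponenko [8] used such contractions as nested loops for monotone equations.

**Lemma 3.1.** *Write $\rho_k=\rho(\sigma_k)$. Then $d\le4.5\ell+9$, and*

$$\frac{\nu_k}{\rho_k}\le\frac13,\qquad\frac{\nu_j}{\rho_{k-1}}\le\frac14\Big(\frac43\Big)^{k-j}\quad(j<k).\tag{3.2}$$

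*Proof.* Since $\rho$ is $1$-Lipschitz, $\rho_k\ge\frac34\rho_{k-1}$. This gives (3.2). For the same reason,
$$\int_{\sigma_{k-1}}^{\sigma_k}\frac{d\sigma}{\rho(\sigma)}\ge\ln\frac54.$$
If $\rho_k<5L$, then $\sigma_k<6L$ by (C2). Hence
$$(d-1)\ln\frac54\le\ell+\int_{2L}^{6L}\frac{d\sigma}{\sigma-L}=\ell+\ln5,$$
which implies the bound on $d$. ∎

Let $x^*$ be the solution given by Lemma 2.1. For the analysis only, define

$$\bar x_n^k=R_{\sigma_k}\Big(\sum_{j\le k}\nu_jy_n^j\Big),\qquad e_n^k=\|y_n^k-\bar x_n^{k-1}\|,\qquad E_n=\max_{1\le k\le d}2^ke_n^k.$$

Note that $\bar x_n^0=x^*$.

**Lemma 3.2.** *Under (C1)–(C3), for $1\le k\le d$,*

$$\|\bar x_n^k-\bar x_n^{k-1}\|\le\tfrac13e_n^k,\qquad\|x_{n+1}-\bar x_n^{k-1}\|\le\tfrac23\,2^{-k}E_n.\tag{3.3}$$

*Proof.* Since $\sigma_k=\sigma_{k-1}+\nu_k$, we have
$$\bar x_n^{k-1}=R_{\sigma_k}\Big(\sum_{j<k}\nu_jy_n^j+\nu_k\bar x_n^{k-1}\Big).$$
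The first estimate follows from Lemma 2.1 and (3.2).

By (3.1),
$$x_{n+1}=R_{\sigma_d}\Big(\sum_j\nu_jy_n^j+Ax_{n+1}-Ax_n\Big).$$
Also $y_n^d=x_n$, because $\theta_d=1$. Since $\rho_d\ge5L$, it follows that
$$\|x_{n+1}-\bar x_n^d\|\le\tfrac15\|x_{n+1}-y_n^d\|\le\tfrac15\big(\|x_{n+1}-\bar x_n^d\|+\tfrac43e_n^d\big).$$
Thus $\|x_{n+1}-\bar x_n^d\|\le e_n^d/3$. The triangle inequality now gives
$$\|x_{n+1}-\bar x_n^{k-1}\|\le\frac{E_n}3\Big(\sum_{j=k}^d2^{-j}+2^{-d}\Big)=\frac23\,2^{-k}E_n.\qquad∎$$

**Theorem 3.1.** *Under (C1)–(C3), problem (1.1) has a unique solution $x^*$, and Algorithm 3.1 satisfies*

$$\|x_n-x^*\|\le3^d(1-8^{-d})^n\|x_0-x^*\|.$$

*Consequently, for $0<\varepsilon\le1/2$, it reaches $\|x_n-x^*\|\le\varepsilon\|x_0-x^*\|$ within $Ce^{10\ell}\ln(1/\varepsilon)$ iterations, where $C$ is an absolute constant.*

*Proof.* By (3.1) and (3.3),
$$\|y_{n+1}^j-y_n^j\|=\theta_j\|x_{n+1}-y_n^j\|\le\tfrac53\theta_j2^{-j}E_n.$$
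Using Lemma 2.1, (3.2) and $\theta_j2^{-j}=4^{j-k}\theta_k2^{-k}$, we obtain
$$\|\bar x_{n+1}^{k-1}-\bar x_n^{k-1}\|\le\sum_{j<k}\frac{\nu_j}{\rho_{k-1}}\|y_{n+1}^j-y_n^j\|\le\frac5{12}\theta_k2^{-k}E_n\sum_{i\ge1}3^{-i}=\frac5{24}\theta_k2^{-k}E_n.$$
Therefore
$$\begin{aligned}e_{n+1}^k&\le(1-\theta_k)e_n^k+\theta_k\|x_{n+1}-\bar x_n^{k-1}\|+\|\bar x_{n+1}^{k-1}-\bar x_n^{k-1}\|\\&\le\Big(1-\theta_k+\frac23\theta_k+\frac5{24}\theta_k\Big)2^{-k}E_n=\Big(1-\frac{\theta_k}8\Big)2^{-k}E_n.\end{aligned}$$
Since $\theta_k\ge8^{1-d}$, we get $E_{n+1}\le(1-8^{-d})E_n$.

At $n=0$ all $y_0^k$ equal $x_0$. Thus $e_0^1=\|x_0-x^*\|$, and $e_0^{k+1}\le\frac43e_0^k$ by (3.3). Hence $E_0\le3^d\|x_0-x^*\|$. Finally, (3.3) with $k=1$ gives $\|x_{n+1}-x^*\|\le E_n/3$. This proves the rate.

It is enough to take $n\ge8^d\ln(3^d/\varepsilon)$. The iteration bound follows from Lemma 3.1 and $4.5\ln8<10$. ∎

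**Example 3.1.** Let $H=\mathbb R^m$ and let $B$ be the normal cone of a product of closed intervals. Suppose that $A$ is an $L$-Lipschitz uniform $P$-function [7], so that its increments satisfy $\max_ix_ig_i\ge\mu\|x\|^2$ for some $\mu>0$. Adding $B+\sigma I$ does not decrease any product $x_ig_i$. Hence (C2) holds with $\rho(\sigma)=\max\{\mu,\sigma-L\}$, and $\ell\le2L/\mu$. Algorithm 3.1 is then a projection method whose linear rate is bounded in terms of $L/\mu$ alone, independently of $m$.

## 4 Convergence rates under an angle condition

**Assumption 4.1.** Condition (C1) holds, $T$ has angle at most $\phi\in[\pi/2,\pi)$, and $\rho_T(0)\ge r>0$, where $\kappa=L/r\ge2$.

By Lemma 2.2, $\rho_T(\sigma)\ge\sin\phi\max\{r,\sigma\}$. So there is a unique solution $x^*$, and Theorem 3.1 already gives a cost polynomial in $\kappa$.

To obtain a better exponent, we choose the inertial terms so that they approximate a fractional difference of order $s<1$. For linear problems, this use of fractional powers is known from stability theory [16] and from Yarotsky's corner algorithms [26]. The following type of approximation is standard [10].

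**Lemma 4.1.** *Let $s,h\in(0,1)$ and $\gamma\in(0,1]$. There is a function $F(w)=\sum_{j=1}^d\mu_jw/(w+t_j)$, with $\mu_j,t_j>0$ and $d\le C(s,h)\ln(2/\gamma)$, such that*

$$|F(w)-w^s|\le h|w|^s\qquad\text{whenever }\operatorname{Re}w\ge0\text{ and }\gamma/2\le|w|\le4.$$

*Proof.* Start from
$$w^s=\frac{\sin\pi s}\pi\int_0^\infty\frac w{w+t}\,t^{s-1}dt,$$
and note that $|w+t|\ge\max\{|w|,t\}$. Restricting the integral to $[\gamma/M,M]$, with $M\ge2$, causes an error of at most $C(s)(M^{-s}+M^{s-1})|w|^s$.

Divide this interval into $O(M\ln(M^2/\gamma))$ cells with endpoint ratio at most $1+1/M$. On a cell with left endpoint $t_j$,
$$\Big|\frac w{w+t}-\frac w{w+t_j}\Big|\le\frac1M\frac{|w|}{|w+t|}.$$
Replacing $w/(w+t)$ by $w/(w+t_j)$ on each cell therefore causes an error of at most $C(s)|w|^s/M$. Take $M$ large in terms of $s$ and $h$. ∎

Fix $\gamma\in(0,1]$ and $q=\sqrt{1+\gamma}$. We consider $H$-valued sequences $\xi=(\xi_n)_{n\in\mathbb Z}$ that vanish for $n\le0$, and put

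$$\|\xi\|_q^2=\sum_nq^{2n}\|\xi_n\|^2,\qquad\hat\xi(\omega)=\sum_n\xi_n\zeta^n,\qquad\zeta=qe^{i\omega},\qquad w=q^2-\zeta.$$

The transform takes values in the complexification of $H$. Let $\|\cdot\|_2$ be the norm of $L^2([-\pi,\pi],d\omega/2\pi)$, so that $\|\hat\xi\|_2=\|\xi\|_q$. Direct calculation gives

$$\operatorname{Re}w>0,\qquad\gamma/2\le|w|\le4,\qquad|w|=q|1-\zeta|.\tag{4.1}$$

The main estimate adds up (2.1) over all time lags. This idea comes from Zames–Falb multipliers [27], which were used for optimization methods in [13]. Here the balance between $\|x\|$ and $\|g\|$ also changes with the time scale.

**Lemma 4.2.** *Let $s\in(0,1)$ and $b=\cos(\pi s/2)$. Suppose that $\|\xi\|_q,\|g\|_q<\infty$ and that every pair $(\xi_n-\xi_m,g_n-g_m)$ satisfies (2.1) with a constant $c_1\ge0$. Then*

$$\frac1{2\pi}\int_{-\pi}^\pi|w|\operatorname{Re}\langle\hat g,\hat\xi\rangle\,d\omega\ \ge\ -\frac{c_1}{2b}\Big(\big\||w|^{\frac{1+s}2}\hat\xi\big\|_2^2+\big\||w|^{\frac{1-s}2}\hat g\big\|_2^2\Big).\tag{4.2}$$

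*Proof.* For $t>0$, put
$$Q_t(\omega)=2\operatorname{Re}\langle\hat g,\hat\xi\rangle+c_1t^s\|\hat\xi\|^2+c_1t^{-s}\|\hat g\|^2.$$
Apply (2.1) and Young's inequality to the indices $n$ and $n-k$, multiply by $q^{2n}$, and sum over $n$. Parseval's identity gives

$$\int_{-\pi}^\pi|1-\zeta^k|^2Q_t\,d\omega\ge0\qquad(k\ge1).\tag{4.3}$$

Write $q=e^\epsilon$. Then
$$|1-\zeta^k|^2=2q^k(\cosh k\epsilon-\cos k\omega),\qquad|w|^2=2q^3(\cosh\epsilon-\cos\omega).$$
Expand $t^2/(t^2+|w|^2)$ as a geometric series in $\cos\omega$. Every power of $\cos\omega$ is a nonnegative combination of the functions $\cos k\omega$. Hence
$$\frac{t^2}{t^2+2q^3(\cosh\epsilon-\cos\omega)}=\sum_{k\ge0}h_k\cos k\omega,\qquad h_k\ge0.$$
The series also converges at $\omega=i\epsilon$, where its value is $1$. Subtraction gives the uniformly convergent expansion
$$\frac{|w|^2}{t^2+|w|^2}=\sum_{k\ge1}h_k(\cosh k\epsilon-\cos k\omega).$$
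By (4.3), the integral of this function against $Q_t$ is nonnegative. Now integrate over $t\in(0,\infty)$ and use
$$\int_0^\infty\frac{|w|^2\,dt}{t^2+|w|^2}=\frac\pi2|w|,\qquad\int_0^\infty\frac{|w|^2t^{\pm s}\,dt}{t^2+|w|^2}=\frac\pi{2b}|w|^{1\pm s}.$$
Fubini's theorem applies by (4.1), and (4.2) follows. ∎

**Theorem 4.1.** *Let Assumption 4.1 hold and let $p>p_+(\phi)$. There are a constant $C=C(p,\phi)$ and parameters for Algorithm 3.1, depending only on $p,\phi,L,r$, such that $d\le C\ln\kappa$ and*

$$\|x_n-x^*\|\le C\kappa^{3p/2}\exp\Big(-\frac n{C\kappa^p}\Big)\|x_0-x^*\|.$$

*Proof.* **Step 1: the parameters.** Put $s=1/p\in(0,1)$ and $b=\cos(\pi s/2)$. The hypothesis on $p$ says that $b^2>c$. Choose $\eta\in(0,1)$ with $c_1:=(c+\eta)/(1-\eta)<b^2$, and set
$$\vartheta=b-\frac{c_1}b\in(0,1),\qquad h=\frac\vartheta{30},\qquad\Lambda=\frac Lh,\qquad\gamma=\Big(\frac{\eta h}{2\kappa}\Big)^p.$$
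Take $F$ from Lemma 4.1, so that $d\le C\ln\kappa$. Let $r_1=\Lambda F(\gamma)$. Then $0<r_1\le2\Lambda\gamma^s=\eta r$. By Lemma 2.2, for every $\tau\ge0$ the increments of $T+(\tau-r_1)I$ satisfy (2.1) with the constant $c_1$.

In (3.1) choose
$$\beta_j=\frac1{1+\gamma+t_j},\qquad\nu_j=\frac{\Lambda\mu_jt_j\beta_j}{\gamma+t_j}.$$
A termwise calculation shows that

$$\Psi(\zeta):=\sum_j\nu_j\frac{1-\zeta}{1-\beta_j\zeta}=\Lambda F(1+\gamma-\zeta)-r_1.\tag{4.4}$$

We also write $\Psi$ for convolution with the Taylor coefficients of this function. This operator is bounded for $\|\cdot\|_q$, because $\beta_j\le q^{-2}$.

**Step 2: an auxiliary recursion.** After translating the variable and moving the constant $Ax^*$ from $A$ to $B$, we may assume that $x^*=0$, $A0=0$ and $0\in B0$. For $\tau\ge0$ and an input sequence $f$, consider

$$f_n-(\Psi\xi)_n-A\xi_{n-1}-\tau\xi_n\in B\xi_n.\tag{4.5}$$

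Since $\Psi(0)>0$, this determines $\xi_n$ uniquely from $f_1,\dots,f_n$. By (3.1), the sequence $\xi_n=x_n$, $n\ge1$, solves (4.5) with $\tau=0$ and

$$f_n=\sum_j\nu_j\beta_j^{n-1}y_0^j-\mathbf 1_{\{n=1\}}Ax_0\qquad(n\ge1).\tag{4.6}$$

**Step 3: an a priori estimate.** Suppose that (4.5) holds and that $\|f\|_q$ and $\|\xi\|_q$ are finite. Put $a_n=A\xi_n-A\xi_{n-1}$ and
$$g=(f+a-\Psi\xi-r_1\xi)/\Lambda.$$
Then $\Lambda g_n\in(T+(\tau-r_1)I)\xi_n$ for all $n\in\mathbb Z$. So Lemma 4.2 applies to $(\xi,g)$.

Write $\hat g=-w^s\hat\xi+\hat e$, and set
$$X=\big\||w|^{\frac{1+s}2}\hat\xi\big\|_2,\qquad Y=\big\||w|^{\frac{1-s}2}\hat e\big\|_2.$$
Since $\operatorname{Re}w^s\ge b|w|^s$, inequality (4.2) yields
$$-bX^2+XY\ge-\frac{c_1}{2b}\big(X^2+(X+Y)^2\big).$$
Thus $\vartheta X^2\le2XY+Y^2/2$, which forces $X\le3Y/\vartheta$.

On the other hand, (4.4) gives $\hat e=(w^s-F(w))\hat\xi+(\hat f+\hat a)/\Lambda$. By (4.1), we have $|w|^{(1-s)/2}\le2$ and $\|a\|_q\le L\|(1-\zeta)\hat\xi\|_2\le2LX$. Hence
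$$Y\le hX+\frac2\Lambda\big(\|f\|_q+2LX\big)=5hX+\frac2\Lambda\|f\|_q.$$
The two estimates give $X\le2\|f\|_q/(5L)$. Since $\|\xi\|_q\le2X/\gamma$, we conclude that

$$\|\xi\|_q\le\frac{\|f\|_q}{\gamma L}.\tag{4.7}$$

The constant does not depend on $\tau$.

**Step 4: the norm is finite.** We use the homotopy argument of [23]. Call $\tau\ge0$ *good* if every input of finite norm produces a solution of (4.5) of finite norm. Let $\xi^{[N]}$ denote $\xi$ truncated after the index $N$.

Monotonicity of $B$ gives $\tau\|\xi_n\|\le\|f_n\|+\|(\Psi\xi)_n\|+L\|\xi_{n-1}\|$. Hence
$$\tau\|\xi^{[N]}\|_q\le\|f\|_q+(\|\Psi\|+qL)\|\xi^{[N]}\|_q,$$
and all large $\tau$ are good.

Let $\tau$ be good, and let $\xi$ solve (4.5) for some $\tau'\ge0$ with $|\tau-\tau'|\le\gamma L/2$. Up to the index $N$, the sequence $\xi$ agrees with the solution for the parameter $\tau$ and the input $f+(\tau-\tau')\xi^{[N]}$. By (4.7),
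$$\|\xi^{[N]}\|_q\le\frac{\|f\|_q}{\gamma L}+\frac12\|\xi^{[N]}\|_q.$$
Letting $N\to\infty$ shows that $\tau'$ is good. After finitely many such steps, we find that $\tau=0$ is good.

**Step 5: conclusion.** We have $\sum_j\nu_j=\Psi(0)\le\Lambda F(1+\gamma)\le4\Lambda$ and $\beta_j\le q^{-2}$. With $y_0^j=x_0$, the input (4.6) therefore satisfies
$$\|f\|_q\le(8\Lambda\gamma^{-1/2}+2L)\|x_0\|\le10\Lambda\gamma^{-1/2}\|x_0\|.$$
By (4.7),
$$\|x_n\|\le10h^{-1}\gamma^{-3/2}(1+\gamma)^{-n/2}\|x_0\|.$$
Substituting the value of $\gamma$ proves the theorem. ∎

Without the lower bound $r$, we still obtain a rate for the residual.

**Corollary 4.1.** *Assume (C1), that $T$ has angle at most $\phi\in[\pi/2,\pi)$, and that $\Omega\ne\emptyset$. Let $p>p_+(\phi)$ and $0<\varepsilon<1$. Then $C(p,\phi)\varepsilon^{-p}$ evaluations of $A$ and of resolvents of $B$ suffice to compute a point $\hat x$ with*
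$$\operatorname{dist}(0,T\hat x)\le\varepsilon L\operatorname{dist}(x_0,\Omega).$$

*Proof.* Let $\sigma=\varepsilon L\sin\phi/32$ and $A_\sigma=A+\sigma(\cdot-x_0)$. By Lemma 2.2, the operator $A_\sigma+B$ satisfies Assumption 4.1 with the constants $2L$ and $\sigma\sin\phi$. Let $x_\sigma$ be its zero.

For $x^*\in\Omega$ we have $\sigma(x^*-x_0)\in(A_\sigma+B)x^*$, so $\|x_\sigma-x^*\|\le\|x^*-x_0\|/\sin\phi$. Hence
$$\|x_\sigma-x_0\|\le R:=2\operatorname{dist}(x_0,\Omega)/\sin\phi.$$

Apply Theorem 4.1 with an exponent strictly between $p_+(\phi)$ and $p$. After $n=O(\varepsilon^{-p})$ iterations, $\|x_n-x_\sigma\|\le\sigma R/L$. Put $\hat x=J_{B/L}(x_n-A_\sigma x_n/L)$. Then $\|\hat x-x_\sigma\|\le3\sigma R/L$, and
$$L(x_n-\hat x)+A_\sigma\hat x-A_\sigma x_n-\sigma(\hat x-x_0)\in T\hat x.$$
This vector has norm at most $16\sigma R=\varepsilon L\operatorname{dist}(x_0,\Omega)$. ∎

**Remark 4.1.** For $\phi<2\pi/3$ we have $p_+(\phi)<2$. In that range, the cost in Corollary 4.1 is below the order $\varepsilon^{-2}$ that [25] obtains for monotone problems.

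**Example 4.1.** Let $B$ be as in Example 3.1, and let $A$ be a Lipschitz $P_*(\chi)$ map. This class comes from interior-point theory [12]. For an increment $(x,g)$, let $S_+$ and $S_-$ be the sums of the positive and negative parts of the products $x_ig_i$. The defining condition is $S_-\le(1+4\chi)S_+$, and adding $B$ preserves it. Since $S_++S_-\le\|x\|\|g\|$, the operator $T$ satisfies (2.1) with $c=2\chi/(1+2\chi)$. So, for each fixed $\chi$, solvable problems of this class have a projection method with polynomial cost independent of the dimension.

## 5 Lower bounds and solvability

In this section $B=0$. Except in Theorem 5.3, $H$ is infinite-dimensional.

A *deterministic method* knows $x_0$ and a regular two-point class $\mathcal C$. It chooses each query point, and finally its output $\hat x$, as an arbitrary function of the values of $A$ already received. Let $N(\varepsilon)$ be the least number of evaluations with which some such method guarantees
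$$\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|$$
for every $A\in\mathcal C$ that has a zero $x^*$.

The first lemma adapts the resisting oracle of Nemirovsky [18].

**Lemma 5.1.** *Let $K$ contain a real number $t$. Let $\mu$ be a probability measure on $K$ with infinite support, invariant under conjugation. Suppose that $\int|P|^2d\mu\ge\delta_N^2$ for every real polynomial $P$ of degree at most $N$ with $P(0)=1$. Then for every deterministic method with $N$ evaluations there is an affine $A\in\mathcal C$, with zero $x^*\ne x_0$, such that $\|\hat x-x^*\|\ge\delta_N\|x_0-x^*\|$.*

*Proof.* We may take $x_0=0$. Consider the real Hilbert space
$$X=\{f\in L^2(\mu):f(\bar z)=\overline{f(z)}\}$$
and the operator $Mf=zf$. Let $V_n$ be the span of $z,\dots,z^n$, with $V_0=\{0\}$. Choose an orthonormal basis $(e_i)$ of $X$ such that $e_1,\dots,e_n$ span $V_n$ for all $n\le N$. For a linear isometry $U:X\to H$, put
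$$A_Ux=UM(U^*x-1)+t(I-UU^*)x.$$
For $(a_2,a_1,a_0)\in\mathcal Q$,
$$a_2\|Mf\|^2+a_1\langle Mf,f\rangle+a_0\|f\|^2=\int(a_2|z|^2+a_1\operatorname{Re}z+a_0)|f|^2d\mu\ge0.$$
These inequalities are preserved by orthogonal sums, so $A_U\in\mathcal C$. Its zero is the unit vector $U1$.

We choose the vectors $u_i=Ue_i$ while the method runs. When the $n$th query $q_n$ is made, take a unit vector $u_n$ orthogonal to $u_1,\dots,u_{n-1}$ and to $q_1,\dots,q_n$. All later $u_i$ will also be orthogonal to $q_n$. Then $U^*q_n\in V_{n-1}$ and $M(U^*q_n-1)\in V_n$. Hence the answer $A_Uq_n$ is determined by $q_n$ and $u_1,\dots,u_n$.

Finally, choose the remaining $u_i$ orthogonal to all queries and to $\hat x$. Then $U^*\hat x\in V_N$, and
$$\|\hat x-U1\|\ge\|U^*\hat x-1\|\ge\delta_N.\qquad∎$$

**Theorem 5.1.** *Let $\mathcal C$ be a regular two-point class on an infinite-dimensional Hilbert space.*

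*(i) If $\mathcal C$ contains a positive and a negative multiple of the identity, then $N(\varepsilon)=\infty$ for every $\varepsilon<1$.*

*(ii) Otherwise Algorithm 3.1, applied to $A$ or to $-A$, converges linearly on all of $\mathcal C$. The sign, the parameters and the rate depend only on $\mathcal C$.*

*(iii) In case (ii), suppose that $K$ contains a real number and has more than one point. Put $G=G_K(0)$. Then, with an absolute constant $C$,*

$$\frac1G\ln\frac1\varepsilon\ \le\ N(\varepsilon)\ \le\ C\Big(1+\frac1G\Big)^{20}\ln\frac1\varepsilon\qquad(0<\varepsilon\le1/2).$$

*Proof.* (i) By Lemma 2.3(ii), $K$ contains a circle surrounding $0$. Let $\mu$ be the harmonic measure of the enclosed disc at $0$. Subharmonicity gives $\int|P|^2d\mu\ge|P(0)|^2$. So Lemma 5.1 applies with $\delta_N=1$ for every $N$.

(ii) After a change of sign, $K$ does not meet $(-\infty,0]$. By Lemma 2.3(i), the function $\rho(\sigma)=\operatorname{dist}(-\sigma,K)$ satisfies (C2) for every $A\in\mathcal C$. Apply Theorem 3.1.

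(iii) Keep this choice of sign. The set $K$ is connected by Lemma 2.3(iii), and $(-\infty,0]\subset D$. Let $\mu$ be the harmonic measure of $D\cup\{\infty\}$ at $0$. It is invariant under conjugation. Lemma 2.4(ii) and Jensen's inequality give
$$\int|P|^2d\mu\ge e^{-2NG}\qquad(\deg P\le N,\ P(0)=1).$$
In particular, $\mu$ has infinite support. Lemma 5.1 proves the lower bound.

For the upper bound we compare $\ell$ with $G$. Suppose first that $\operatorname{diam}K<L/2$. Then all points of $K$ have modulus greater than $L/2$. One of them is positive, so all have positive real part. Hence $\rho\ge L/2$ and $\ell\le4$.

Suppose next that $\operatorname{diam}K\ge L/2$. Normalize $\Phi$ so that $\Phi(z)/z$ has a negative limit at infinity. By symmetry and injectivity, $\psi(\sigma)=\Phi(-\sigma)$ is real, greater than $1$ and increasing on $[0,\infty)$. Apply Lemma 2.4(iii) to $\Phi^{-1}$ on $\{\operatorname{Re}w>1\}$. Its image omits $K$, so
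$$\rho(\sigma)\ge\frac{\psi(\sigma)-1}{2\psi'(\sigma)}.$$
Integration over $[0,2L]$ gives $\psi(0)-1\le(\psi(2L)-1)e^{-\ell/2}$. By Lemma 2.4(i), $\psi(2L)\le24$. Since $G=\ln\psi(0)\le\psi(0)-1$, we get $e^\ell\le(24/G)^2$.

In both cases $e^{10\ell}\le C(1+1/G)^{20}$, and Theorem 3.1 completes the proof. ∎

**Remark 5.1.** Consider $L$-Lipschitz maps whose increments satisfy $\langle g,x\rangle\ge-\varrho\|g\|^2$ and $\|g\|\ge r\|x\|$, with $0<r\le L$. This class contains a negative multiple of the identity exactly when $\varrho L\ge1$. For this class, Theorem 5.1 recovers the threshold $\varrho L<1$ of [1] and shows that no deterministic method can pass it. Counterexamples for particular methods appear in [11].

Let $\mathcal C_\phi$ be the class of maps $A$ satisfying Assumption 4.1. It is the two-point class given by the triples $(-1,0,L^2)$, $(1,0,-r^2)$ and $(c/t,2,ct)$ for $t>0$. Its region is
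$$K_\phi=\{z:\ r\le|z|\le L,\ |\arg z|\le\phi\}.$$
The exponent in the next bound is the one known for linear systems on polar rectangles [3]. We include the short proof for our oracle model.

**Theorem 5.2.** *For the class $\mathcal C_\phi$ on an infinite-dimensional space and $0<\varepsilon\le1/2$,*
$$N(\varepsilon)\ge\tfrac14\kappa^{p_-(\phi)}\ln(1/\varepsilon).$$
*Moreover, $p_+(\phi)\le\sqrt2\,p_-(\phi)$, and both exponents tend to $1$ as $\phi\downarrow\pi/2$.*

*Proof.* Since $\operatorname{diam}K_\phi=2L$, Lemma 2.4(i) gives $G_{K_\phi}\le\ln4$ for $|z|\le L$. Take the domain in Lemma 2.4(iv) with $\delta=\pi-\phi$. The Green function is harmonic there and vanishes on the boundary except on the outer arc. Hence
$$G_{K_\phi}(0)\le\frac{8\ln4}\pi\kappa^{-p_-(\phi)}\le4\kappa^{-p_-(\phi)}.$$
Now apply Theorem 5.1(iii).

Let $y=\arccos\sqrt c$. The function $u\mapsto\cos\sqrt u$ is convex on $[0,\pi^2]$, so $c=(1+\cos2y)/2\ge\cos(\sqrt2y)$. Thus $\pi-\phi=\arccos c\le\sqrt2y$, which is the stated comparison. The limits follow from (1.3). ∎

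We finally ask how many inertial terms are needed. A *stationary method with $m$ stored vectors and $k\ge1$ evaluations per iteration* has a state $X_n\in H^m$ and the form

$$w_i=\mathbf c_iX_n+\sum_{j<i}h_{ij}Aw_j\quad(1\le i\le k),\qquad X_{n+1}=SX_n+\sum_{i=1}^k\mathbf b_iAw_i.\tag{5.1}$$

The rows $\mathbf c_i$, the columns $\mathbf b_i$, the numbers $h_{ij}$ and the matrix $S$ are real and independent of $n$. They may depend on $\phi,r,L$. We require $S\mathbf 1=\mathbf 1$, so that a state with equal entries is at rest when $A=0$.

**Theorem 5.3.** *Let $\pi/2<\phi<\pi$ and $H=\mathbb R^2$. Suppose that, for every linear $A\in\mathcal C_\phi$, method (5.1) satisfies $X_n\to0$ from every initial state. Then*

$$m\ge\frac{2\phi-\pi}{4\pi}\ln\frac{\kappa\sin^2\phi}{2k}.$$

*Proof.* Put $\delta=\pi-\phi$ and $\sigma=r/\sin\delta$. We may assume that $\sigma\le L/2$, since otherwise the logarithm is negative.

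Identify $H$ with $\mathbb C$, and let $A$ be multiplication by $a$. Then $X_{n+1}=M(a)X_n$, where
$$M(a)=S+a\mathbf b(I-a\mathbf h)^{-1}\mathbf c.$$
Here $\mathbf b,\mathbf c,\mathbf h$ are the matrices of coefficients in (5.1), and $\mathbf h$ is strictly lower triangular. Hence
$$Q(\zeta,a):=\det(I-\zeta M(a))=\det\begin{pmatrix}I-\zeta S&-\zeta a\mathbf b\\-\mathbf c&I-a\mathbf h\end{pmatrix}.$$
This polynomial has degree at most $m$ in $\zeta$ and at most $k$ in $a$. It satisfies $Q(0,a)=1$ and $Q(1,0)=0$. By hypothesis, it does not vanish when $|\zeta|\le1$ and $a\in K_\phi$.

For $|\zeta|\le1$, let $a_i(\zeta)$ be the roots of $Q(\zeta,\cdot)$. Since $\sigma\in K_\phi$, we can define
$$f(\zeta)=\frac{2k}{L\sin\delta}+\frac{\partial_aQ(\zeta,\sigma)}{Q(\zeta,\sigma)}=\frac{2k}{L\sin\delta}+\sum_i\frac1{\sigma-a_i(\zeta)}.$$
This is a rational function of degree at most $m$.

Let $\Sigma$ be the convex cone $\{|\arg z|\le\delta\}$. If $|a_i|<r$ or $|\arg(-a_i)|<\delta$, then $\sigma-a_i$ and its reciprocal lie in $\Sigma$. Every other root has $|a_i|>L$. The terms from those roots have total modulus less than $2k/L$, so their sum with the constant term lies in the interior of $\Sigma$. Thus $f$ maps the closed unit disc into $\Sigma\setminus\{0\}$. At $\zeta=1$ one root is $0$, and therefore

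$$\frac{|f(1)|}{|f(0)|}\ge\frac{1/\sigma}{2k/(L\sin\delta)}=\frac{\kappa\sin^2\delta}{2k}.\tag{5.2}$$

Put $\tilde f(z)=f((1-z)/(1+z))$ and $W(z)=z\tilde f'(z)/\tilde f(z)$. Let $\beta=2\delta/\pi<1$. The Schwarz–Pick inequality for $\tilde f^{1/\beta}$ on the right half-plane gives $|W(z)|\le\beta$ for $z>0$. Consequently,
$$(1-\beta)|W(z)|\le\operatorname{dist}(W(z),\mathbb Z).$$

On the other hand, $W(z)=\sum_i\pm z/(z-z_i)$, where the $z_i$ are the finite zeros and poles of $\tilde f$. There are at most $2m$ of them, and all have negative real part. For $z>0$ we have $|z-z_i|\ge\max\{z,|z_i|\}$. Each summand is therefore within $\min\{z/|z_i|,|z_i|/z\}$ of an integer. It follows that
$$(1-\beta)\ln\frac{|f(1)|}{|f(0)|}\le(1-\beta)\int_0^1|W(z)|\frac{dz}z\le\sum_i\int_0^\infty\min\Big\{\frac z{|z_i|},\frac{|z_i|}z\Big\}\frac{dz}z\le4m.$$
Combine this with (5.2) and $1-\beta=(2\phi-\pi)/\pi$. ∎

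**Remark 5.2.** Method (1.2) with constant parameters and step size has $m=k=2$. For each $\phi>\pi/2$ and all large $\kappa$, no tuning makes it converge on the whole of $\mathcal C_\phi$.

Algorithm 3.1 in the form (3.1) has $k=1$ and $m=d+1$. The input (4.6) has finite norm for arbitrary $y_0^j$, so the proof of Theorem 4.1 gives convergence from every initial state. Thus, for fixed $\phi>\pi/2$ and bounded $k$, order $\ln\kappa$ stored vectors are necessary and sufficient for stationary methods.

## 6 Conclusions

We have shown that additional inertial steps can replace monotonicity in forward-backward splitting.

(i) For Lipschitz $A$ and maximal monotone $B$, linear convergence requires only that each $A+B+\sigma I$, $\sigma\ge0$, has a Lipschitz inverse.

(ii) For regular two-point classes of equations in infinite dimensions, the only obstruction to a uniform rate is the presence of multiples of the identity of both signs.

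(iii) Under Assumption 4.1, every angle below $\pi$ gives a cost polynomial in $\kappa$. For a fixed obtuse angle, stationary methods with boundedly many evaluations per iteration need order $\ln\kappa$ stored vectors.

Several questions remain open. We have not found the exact exponent in $[p_-(\phi),p_+(\phi)]$, and the power $20$ in Theorem 5.1 is not optimized. Theorem 5.3 does not cover parameters that vary with $n$. Unlike the step size in [25], our parameters use prior bounds on the operator, and we have not tested them numerically.
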